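\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\huge Federated Edge Learning over Rayleigh Fading Unknown to the Devices: A Thinning Bound for All Peak-Limited Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an interference-limited cell, digital uploading lets a base station hear only a bounded number of devices per round of \emph{federated edge learning}, while phase-aligned analog aggregation draws on all of them. We prove that the first behavior is shared, up to polylogarithmic factors, by every scheme whose devices do not know the current fading. The model has Rayleigh block fading of fixed length, white Gaussian interference and noise, a peak energy limit, and no device-to-device links. Coding, feedback and receiver channel knowledge are unrestricted, and the data may be arbitrarily correlated. For any bounded target, the mean squared error is at least that of a centralized learner holding an independent thinning of the datasets, less a tolerance $\varepsilon$. Each device is retained with probability at most $\kappa$ times its accumulated \emph{signal-to-interference-plus-noise ratio} (SINR). The factor $\kappa$ is polylogarithmic in the number of rounds, the aggregate SINR and $1/\varepsilon$, and does not depend on the number of devices. For learning a mean of fixed dimension in a Poisson network with bounded mean aggregate SINR, this gives the optimal spatial convergence rate up to polylogarithmic factors, for every density and every law of independent device motion. For Brownian devices of fixed density $\lambda$ and step variance $v^2$ per coordinate, under bounded path loss with exponent above two, the optimal error after $N$ rounds is $(1+o(1))\log N/(2\pi\lambda v^2N)$.
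\end{abstract}

\section{Introduction}

In \emph{federated edge learning} (FEEL), a \emph{base station} (BS) trains a model on data that remain at wireless devices. The attainable accuracy depends on how many of those devices can influence the model. With digital transmission, updates are decoded one by one. With analog transmission, the channel adds them \cite{zhu,amiri}. Lin \emph{et al.} \cite{lin} compared the two in a large-scale cellular network. They modelled the decoded devices as an independent thinning of a Poisson process and found that their mean number saturates as the density grows. Their analog scheme has no such limit. They also observed that mobility speeds up learning, by more than their analysis predicts.

That analog scheme differs from the digital one in a second respect: its devices know their current channels. Many designs seek over-the-air aggregation without this knowledge, using energy detection or receiver-side combining \cite{gold,blind,adeli,wen}. This raises the question of whether the limit in \cite{lin} comes from decoding or from the channel itself. A receiver that knows every fading coefficient, and can send unlimited feedback, observes a mixture of all devices in every round. Some code might exploit that mixture without decoding anyone. A recent survey lists the systematic comparison of digital and analog transmission as an open problem \cite{chen}.

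Existing converses do not settle the question. Those for Gaussian multi-access channels \cite{gastpar,lee,jha} allow signals to add coherently, and analog transmission then has a large advantage. Zero-mean fading is known to degrade type-based transmission \cite{mergen,liu}. We know of no earlier bound that captures this loss for all codes, with receiver channel knowledge and feedback.

A standard way to bound interactive schemes is information percolation \cite{evans,pw1,pw2}, which replaces each channel by an erasure channel. For a multi-access channel, that replacement reveals either nothing or the inputs of \emph{all} devices, so it cannot give a density-independent limit. We show that under Rayleigh fading the devices can be erased separately. The findings are as follows, all for the model of Section~II.

\begin{itemize}
\item \textbf{Thinning bound:} Under squared error, no scheme learns appreciably more than a server that receives the complete datasets of an independent thinning of the devices. The retention probabilities are the accumulated SINRs, up to a factor that is polylogarithmic for a fixed block length (Theorem~\ref{th:thin}). This holds for any bounded target, any joint law of the data and any SINR.

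\item \textbf{Spatial convergence and device density:} For learning a mean at bounded mean aggregate SINR, the optimal error is the reciprocal of an explicit effective number of devices, up to polylogarithmic factors (Theorem~\ref{th:spatial}). In an interference-limited cell this number is $O(N)$ after $N$ rounds, however dense the devices are.

\item \textbf{Spatial convergence and mobility:} The same formula covers every law of independent motion. If devices can be heard at any distance with path-loss exponent $\alpha>2$, the effective number has order $N^{2/\alpha}$ for static devices, $N/\log N$ for Brownian devices and $N$ for devices moving in straight lines. In the Brownian case we obtain the exact leading constant of the error (Theorem~\ref{th:brown}).
\end{itemize}

The proof borrows several ideas. The backward replacement of channels follows Polyanskiy and Wu \cite{pw1}. Our centering step is a form of matching pursuit \cite{mallat} and plays the role of pinning \cite{montanari}. It leads to the nearly orthogonal setting in which random projections look Gaussian \cite{df}, where we expand a likelihood ratio as in the low-degree method \cite{kwb}. Mobility is known to increase throughput \cite{gt}, and the Wiener sausage is known to govern detection by mobile Poisson nodes \cite{psss}. The main new step is the single-round comparison in Lemma~\ref{le:one}.

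Section~II gives the models. Section~III treats a fixed cell, Section~IV treats Poisson networks, and Section~V discusses limitations. The main proofs are in the appendices.

\section{Models and Metrics}

\subsection{Network Topology Model}

A typical BS at the origin serves a finite or countable set of devices for $N$ rounds. Device $i$ has SINR $s_{it}\ge0$ in round $t$. This is its mean received energy at full power divided by the interference-plus-noise variance per symbol. Its \emph{accumulated SINR} and the \emph{aggregate SINR} of round $t$ are
\begin{equation}
\bar s_i=\sum_{t=1}^N s_{it},\qquad A_t=\sum_i s_{it}<\infty .
\end{equation}
The $s_{it}$ are known to everyone in advance. In Section~III they are arbitrary.

In Section~IV the initial positions $\{z_i\}$ form a planar Poisson process of density $\lambda$. Device $i$ is at $z_i+\xi_{it}$ in round $t$. The displacement sequences $(\xi_{it})_t$ are independent copies of an arbitrary process $(\xi_t)_t$, independent of the initial positions. We set $s_{it}=s(z_i+\xi_{it})$ for an integrable function $s\ge0$, so that
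\begin{equation}
\bar A:=\E A_t=\lambda\int s(z)\,dz ,
\end{equation}
which we assume is positive. Let $\ell(z)=\min\{1,|z|^{-\alpha}\}$ with $\alpha>2$. Two examples are of interest.
\begin{itemize}
\item \emph{Closed access.} Only devices inside a bounded cell $\mathcal C_0$ take part. Those outside interfere, with processing gain $M$, as in \cite{lin}. Modelling their interference as Gaussian with its mean power gives, for $D$ symbols per round,
\begin{equation}\label{eq:closed}
s(z)=\frac{DM\,\ell(z)\mathbf 1\{z\in\mathcal C_0\}}{\lambda\int_{\mathcal C_0^c}\ell},
\qquad
\bar A=DM\,\frac{\int_{\mathcal C_0}\ell}{\int_{\mathcal C_0^c}\ell}.
\end{equation}
Here $\bar A$ does not depend on the density.
\item \emph{Open access.} Every device in the plane may take part, and $s=s_0\ell$ for a constant $s_0>0$.
\end{itemize}

\subsection{Federated Learning Model}

The variable $\omega_i$ contains all data and private randomness that device $i$ will ever hold. The variable $\omega_0$ contains the side information of the BS and any shared randomness. The BS estimates a target $B\in[-1,1]$, such as a coordinate of a gradient, a coordinate of the optimal model, or a majority vote. The joint law of $(B,\omega_0,\omega_1,\dots)$ is arbitrary. All variables take values in standard Borel spaces. Vector targets are handled coordinate by coordinate.

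For matching upper and lower bounds we use the \emph{quadratic task}. Device $i$ holds $u_i\in[-1,1]^d$. These vectors are i.i.d.\ from an unknown law $P$, independently of the trajectories, and the BS has no side information. The loss is $F(w)=\frac12\E_P\|w-u\|^2$, so that $\nabla F(w)=w-\E_Pu$.

\subsection{Uplink Transmission Model}

In round $t$, device $i$ sends $\phi_{it}\in\mathbb C^D$ subject to the peak limit $\|\phi_{it}\|\le1$. The BS receives
\begin{equation}\label{eq:channel}
Y_t=\sum_i\sqrt{s_{it}}\,g_{it}\,\phi_{it}+Z_t .
\end{equation}
The coefficients $g_{it}\sim\mathcal{CN}(0,1)$ and the vectors $Z_t\sim\mathcal{CN}(0,I_D)$ are independent of each other, of the data and of the trajectories. The BS observes $W_t=((g_{it})_i,Y_t)$.

A \emph{scheme} makes $\phi_{it}$ any measurable function of $(\omega_i,\omega_0,W_1,\dots,W_{t-1})$ and outputs any measurable function of $(\omega_0,W_1,\dots,W_N)$. Thus the BS may broadcast everything it knows after each round, including past fading. A device does not know the fading of the current round, and devices do not communicate directly.

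\subsection{Learning Performance Metrics}

For a fixed cell we use the mean squared error and write $\mmse(B\mid V)=\E(B-\E[B\mid V])^2$. For the Poisson network, the \emph{optimal spatial error} on the quadratic task is
\begin{equation}
\mathcal E^*(N)=\inf_{\text{schemes}}\ \sup_P\ \frac1d\,\E\|\nabla F(\hat w)\|^2 ,
\end{equation}
where $\hat w$ is the output and the expectation includes the trajectories. Logarithms are natural.

\section{Learning Limits for a Fixed Cell}

We first compare one round with an erasure channel that acts on each device separately. The columns of $X$ below are the inputs scaled by $\sqrt{s_i}$.

\begin{lemma}[Single-Round Comparison]\label{le:one}
There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1$ and $\sum_is_i\le A$, and put
\[
L=\left\lceil C_0D\log\frac{2(1+A)}{\varepsilon}\right\rceil .
\]
Let $X$ be a random matrix with columns $x_i\in\mathbb C^D$ satisfying $\|x_i\|^2\le s_i$, and let $B\in[-1,1]$ have any joint law with $X$. Let $W=(g,Xg+Z)$, where $g$ and $Z$ have independent $\mathcal{CN}(0,1)$ entries, independent of $(B,X)$. Let $S$ contain each $i$ independently with probability $1-\exp(-L^{34}s_i)$, independently of all else. Then
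\begin{equation}
\mmse(B\mid W)\ \ge\ \mmse\big(B\mid S,(x_i)_{i\in S}\big)-\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:one}.
\end{proof}

The proof uses sampled devices to subtract a center from $X$. It continues until two independent draws of the residual are almost always nearly orthogonal. The channel output is then close to Gaussian, and its dependence on $X$ enters only through inner products. Those inner products can be estimated from further sampled devices.

The law of $S$ does not depend on the law of $(B,X)$. This is what lets us apply the lemma in every round despite feedback.

\begin{theorem}[Thinning Bound]\label{th:thin}
Consider the channel \eqref{eq:channel} with $A_t\le A$ for all $t$. For $0<\varepsilon\le1$, put
\begin{equation}\label{eq:kappa}
\kappa=\left\lceil C_0D\log\frac{2N(1+A)}{\varepsilon}\right\rceil^{34}.
\end{equation}
Let $S$ contain each device $i$ independently with probability $1-e^{-\kappa\bar s_i}$, independently of the data and the target. For every joint law of the data and the target $B\in[-1,1]$, the output $\hat B$ of every scheme satisfies
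\begin{equation}
\E(\hat B-B)^2\ \ge\ \mmse\big(B\mid\omega_0,S,(\omega_i)_{i\in S}\big)-\varepsilon .
\end{equation}
Moreover, $\E|S|\le\kappa AN$, whatever the number of devices.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:thin}.
\end{proof}

The theorem turns Bayesian lower bounds on the number of datasets needed for a task into lower bounds on latency. It also limits the computation of every function of independent data.

\begin{corollary}[Functions of Independent Data]\label{co:fun}
Suppose there are $K$ devices with $s_{it}\le A/K$, the variables $\omega_0,\dots,\omega_K$ are independent, and $B\in[-1,1]$ is a function of $\omega_1,\dots,\omega_K$. Then every scheme has
\[
\E(\hat B-B)^2\ge e^{-\kappa AN/K}\Var(B)-\varepsilon .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:thin}.
\end{proof}

For example, for fixed $A$ and $D$, computing the majority of $K$ independent fair bits with error probability below $1/10$ takes $K/(\log K)^{O(1)}$ rounds.

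\begin{remark}[Role of Channel Knowledge]\label{re:csit}
The bound fails if the devices know their current phases. Take the quadratic task with $d=1$ and $K$ devices of SINR $A/K$. Let device $i$ send $u_i\bar g_i/|g_i|$. Then $\mathrm{Re}\,Y/(\sqrt{AK}\,\E|g_1|)$ is unbiased, with variance $O((1+1/A)/K)$ after one round. Phase knowledge is therefore worth a factor nearly linear in $K$ when $A$ is fixed.
\end{remark}

\begin{remark}[Multiple Antennas]
A BS with $n_r$ antennas, having independent fading and noise, is a special case of $n_rN$ rounds in which each input is repeated $n_r$ times. Theorem~\ref{th:thin} therefore applies with $N$ and $\bar s_i$ multiplied by $n_r$.
\end{remark}

\section{Spatial Convergence in a Mobile Poisson Network}

\subsection{Spatial Convergence with Arbitrary Mobility}

For $\gamma>0$, define
\begin{equation}\label{eq:Lambda}
\Lambda_\gamma=\lambda\,\E\int_{\mathbb R^2}\min\Big\{1,\ \gamma\sum_{t=1}^Ns(z+\xi_t)\Big\}\,dz .
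\end{equation}
We call $\Lambda=\Lambda_1$ the \emph{effective number of devices}. Each device contributes its accumulated SINR, capped at one.

\begin{theorem}[Optimal Spatial Convergence]\label{th:spatial}
There is an absolute constant $C$ such that, for every density, every integrable $s$, every displacement law and every $N$,
\begin{equation}
\frac1{4(1+\bar\kappa\Lambda)}\ \le\ \mathcal E^*(N)\ \le\ \frac{Cd\,(1+\bar A)}{1+\Lambda},
\end{equation}
where $\bar\kappa=\big[CD\log\big(2+DN(1+\bar A)\big)\big]^{34}$. The upper bound is attained without feedback.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:spatial}.
\end{proof}

When $d$, $D$ and $\bar A$ are bounded, the two sides differ by a factor polylogarithmic in $N$. The network parameters then act through $\Lambda$, as follows.

\begin{itemize}
\item \emph{(Device density)} Always $\Lambda\le\bar AN$. In the interference-limited cell \eqref{eq:closed}, the error is thus at least $1/(4+4\bar\kappa\bar AN)$ at every density. The saturation found in \cite{lin} for digital transmission persists for all schemes of Section~II.

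\item \emph{(Mobility)} Concavity gives
\[
\min\Big\{1,\sum_ts(z+\xi_t)\Big\}\ge\frac1N\sum_t\min\{1,Ns(z+\xi_t)\}.
\]
Integrating over $z$ shows that static devices minimize $\Lambda$.

\item \emph{(Path loss)} For static devices with open access and $Ns_0\ge1$, direct integration gives $\Lambda=\frac{\pi\alpha\lambda}{\alpha-2}(Ns_0)^{2/\alpha}$. For straight-line motion at a fixed positive speed, the unit disks about the points $-\xi_t$ cover an area of order $N$. Then $\Lambda=\Theta(N)$ for every $\alpha>2$.
\end{itemize}

\begin{remark}[Strongly Convex Losses]
The upper bound extends beyond the quadratic task. Let $F$ be smooth and strongly convex, and let a known compact convex set contain its minimizer. Suppose the datasets are i.i.d.\ and give bounded, unbiased gradients on that set. Take $J=\lceil c\log\Lambda\rceil$ for a large constant $c$, and assume $\Lambda\ge\max\{2,2J\bar A\}$.

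The quantity \eqref{eq:Lambda} is subadditive over sets of rounds, and one round contributes at most $\bar A$ to $\Lambda$. Cutting greedily therefore gives $J$ consecutive intervals, each with effective number at least $\Lambda/(2J)$. Split the devices at random into $J$ groups. In interval $j$, only group $j$ transmits, and the BS estimates the gradient at its current model by Theorem~\ref{th:spatial}. This model is independent of group $j$, so the mean squared error is $O(J^2/\Lambda)$. A projected gradient step contracts the distance to the minimizer by a fixed factor and adds a constant multiple of the gradient error. After $J$ steps,
\[
\E\|\nabla F(\hat w)\|^2=O\big(\log^2\Lambda/\Lambda\big),
\]
with a constant depending on $d$, $\bar A$ and the loss.
\end{remark}

\subsection{Spatial Convergence with Brownian Mobility}

A Brownian device that comes near the BS typically returns many times. The leading term of $\Lambda_\gamma$ is then insensitive to $\gamma$, so the factor $\kappa$ disappears from the answer.

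\begin{theorem}[Exact Rate with Brownian Mobility]\label{th:brown}
Let $\xi_t$ have independent $\mathcal N(0,v^2I_2)$ increments with $v>0$. Fix $\lambda$, $d$, $D$ and a function $s$ with $s\le s_0\ell$ for some $s_0$ and some $\alpha>2$. Then, as $N\to\infty$,
\begin{equation}
\mathcal E^*(N)=(1+o(1))\,\frac{\log N}{2\pi\lambda v^2N}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:brown}.
\end{proof}

The leading term does not involve the transmit power, the cell size, the processing gain or the path-loss exponent. It is the same for closed and open access.

\section{Concluding Remarks}

Independent thinning is usually a model of which packets a particular receiver decodes. We have shown that, when the devices do not know the current Rayleigh fading, it also bounds what any peak-limited scheme can learn under squared error. In an interference-limited cell, an aggregation gain that grows without bound with the density thus requires channel knowledge at the devices. Without it, the effective number of devices in \eqref{eq:Lambda} governs the error on the quadratic task.

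The results have three main limitations. First, the power $34$ in \eqref{eq:kappa} is not optimized, and $\kappa$ is polynomial in the block length $D$. The theorems are therefore scaling laws and do not give useful numerical bounds for small systems. Second, the bounds of Theorem~\ref{th:spatial} separate by a further factor $d(1+\bar A)$, so the optimal rate for high dimension or high aggregate SINR is not determined. Third, the converse does not cover fading with a nonzero mean, fading correlated across rounds, or an energy limit that holds only on average.

\appendices

\section{Proof of Lemma~\ref{le:one}}\label{ap:one}

Discard devices with $s_i=0$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Put
\[
\delta=e^{-L},\qquad \eta=L^{-4},\qquad \zeta=\frac{\eta^2}{16D}.
\]
Taking $C_0$ large makes $L$ exceed any fixed constant and ensures
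\begin{equation}\label{eq:params}
D\le L,\qquad D\log(1+A)\le L,\qquad 4(1+A)^{2D}\le1/\delta,\qquad L^{10}\delta\le\varepsilon .
\end{equation}

\subsection{Estimating Inner Products by Sampling}

A \emph{batch} consists of independent counts $n_i\sim\mathrm{Poisson}(L^{24}s_i)$ together with the columns $x_i$ for which $n_i>0$. The devices appearing in $L^{10}$ independent batches form a set with the law of $S$. The counts are independent of $(B,X)$, so these batches carry the same information about $B$ as $(S,(x_i)_{i\in S})$.

Let $a,a'$ be sequences of Euclidean norm at most one with $|a_i|,|a_i'|\le2\sqrt{s_i}$. Then
\[
\hat q=\sum_i\frac{n_i}{L^{24}s_i}\,a_i\bar a_i'
\]
is unbiased for $q=\sum_ia_i\bar a_i'$. Its variance and the modulus of the coefficient of each $n_i$ are at most $4L^{-24}$. Bernstein's inequality for Poisson sums, applied to the real and imaginary parts, gives
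\begin{equation}\label{eq:bern}
\Pr\big(|\hat q-q|>L^{-11}\big)\le4e^{-L^2/22}\le\delta^{20}.
\end{equation}
All matrix estimates below are formed entrywise in this way.

\subsection{Centering the Input}

A \emph{center} is a matrix $C$ whose columns satisfy $\|c_i\|^2\le s_i$. Given $C$ and a positive definite $D\times D$ matrix $\Sigma$, write
\[
\Gamma=I+(X-C)(X-C)^*,\qquad U=\Sigma^{-1/2}(X-C),\qquad \Delta=\Sigma^{-1}+UU^*-I .
\]
Primes denote the same quantities for a second input $X'$. The \emph{overlap} is $Q(X,X')=UU'^*$. We say that $\Sigma$ \emph{fits} $X$ if $\Gamma\preceq\Sigma\preceq(1+\zeta)\Gamma$. In that case $\|U\|\le1$, column $i$ of $U$ has norm at most $2\sqrt{s_i}$, and $-\zeta I\preceq\Delta\preceq0$.

Start from $C=0$ and repeat the stage below. The \emph{history} is the list of outputs so far. It does not include the batches themselves. A run is \emph{accurate} as long as every stated requirement has been met.
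\begin{enumerate}
\item Estimate $\Gamma$ from a new batch and multiply the estimate by $1+\zeta/2$. Round it to a Hermitian matrix $\Sigma$ with rational entries, and output $\Sigma$. The requirement is that $\Sigma$ fits $X$.

\item Let $\mu$ be the law of $X$ given the history and accuracy so far. Put $J=\lceil\delta^{-5}\rceil$. Given a list $X^{(1)},\dots,X^{(J)}$, call $X$ \emph{covered} if $\|Q(X,X^{(j)})\|_F>\eta$ for some $j$. Fix a list of inputs fitted by $\Sigma$ such that, for independent $X,X'\sim\mu$,
\begin{equation}\label{eq:net}
\Pr\big(X\text{ is not covered and }\|Q(X,X')\|_F>\eta\big)\le\delta^5 .
\end{equation}
Such a list exists. If it is drawn i.i.d.\ from $\mu$, the left side has mean $\E[p(X)(1-p(X))^J]\le1/J$, where $p(X)=\Pr(\|Q(X,X')\|_F>\eta\mid X)$.

From a new batch, compute rational estimates $\hat Q_j$ of $Q_j=Q(X,X^{(j)})$. The requirement is that $\|\hat Q_j-Q_j\|_F\le\eta/4$ for all $j$.

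\item If $\|\hat Q_j\|_F\le3\eta/4$ for all $j$, stop. Otherwise output the first violating $j$ and $\hat Q_j$. Replace $C$ by $C+\Sigma^{1/2}\hat Q_jU^{(j)}$, where $U^{(j)}$ is the matrix $U$ for $X^{(j)}$. Then project each column onto its ball $\{\|c\|^2\le s_i\}$ in the norm $\|\Sigma^{-1/2}\cdot\|$.
\end{enumerate}
The rounding can be arbitrarily fine and serves only to make the set of histories countable. The procedure is also halted after $9L^9$ stages, and at any history that has probability zero of being accurate.

An accurate run stops in step 3 before this limit. At an update $\|Q_j\|_F\ge\eta/2$, and since $\|U^{(j)}\|\le1$,
\[
\|U-\hat Q_jU^{(j)}\|_F^2\le\|U\|_F^2-\|Q_j\|_F^2+\|\hat Q_j-Q_j\|_F^2\le\|U\|_F^2-\tfrac3{16}\eta^2 .
\]
The projection does not increase the distance to $X$, whose columns lie in the balls. Hence the new matrix $\Gamma^+$ satisfies $\tr(\Sigma^{-1}\Gamma^+)\le D-\frac3{16}\eta^2$. Using $\log\det R\le\tr R-D$ for positive definite $R$, we get
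\[
\log\det\Gamma^+\le\log\det\Sigma-\tfrac3{16}\eta^2\le\log\det\Gamma-\tfrac18\eta^2 .
\]
The quantity $\log\det\Gamma$ is nonnegative and starts at no more than $D\log(1+A)\le L$. So there are at most $8L^9$ updates. The procedure uses at most $18L^9$ batches, and we set aside $L$ others, denoted by $\mathcal S$.

Apply \eqref{eq:bern} to the rows of $\Gamma^{-1/2}(X-C)$ in step 1, and to the rows of $U$ and $U^{(j)}$ in step 2. Entrywise error $L^{-11}$ gives Frobenius error at most $L^{-10}$, which meets both requirements. By a union bound, the run is accurate with probability at least $1-\delta$.

Let $\hat T$ be the final history, which is a function of the batches used. Let $T=\hat T$ if the run is accurate and $T=\bot$ otherwise. For a value $\tau\ne\bot$ of $T$, let $r_\tau$ be the conditional probability of stopping accurately, given the history and accuracy at the start of step 2 of its last stage. Call $\tau$ \emph{regular} if $r_\tau\ge\delta$. Each stage contributes probability at most $\delta$ to irregular values, so
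\begin{equation}\label{eq:regular}
\Pr(T\text{ is not regular})\le(1+9L^9)\delta .
\end{equation}
Given a regular value, the law of $X$ is at most $\mu/\delta$ and is supported on inputs that are not covered. By \eqref{eq:net}, two independent draws from this law satisfy
\begin{equation}\label{eq:orth}
\Pr\big(\|Q(X,X')\|_F>\eta\big)\le\delta^3 .
\end{equation}
Call a pair \emph{good} if $\|Q\|_F\le\eta$.

In the next three subsections we condition on a regular value of $T$. Then $C$ and $\Sigma$ are fixed, $\Sigma$ fits $X$ almost surely, and $\det\Sigma\le2(1+A)^D$. The variables $g$ and $Z$ and the counts in $\mathcal S$ keep their laws and remain independent of $(B,X)$.

\subsection{The Likelihood Ratio}

Observing $W$ is equivalent to observing $(y,g)$, where $y=\Sigma^{-1/2}(Xg+Z-Cg)$. Given $X$, this pair is circular Gaussian with covariance $I+M_X$, where
\[
M_X=\begin{pmatrix}\Delta&U\\U^*&0\end{pmatrix}
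\]
has finite rank. The Schur complements of the lower right blocks of $I+M_X$ and $I-M_X$ are $\Sigma^{-1}$ and $\Sigma^{-1}-2\Delta\succeq\Sigma^{-1}$. Both are positive definite, so $\|M_X\|<1$.

Let $\Phi_X$ be the density of this law with respect to the standard Gaussian law $\mathsf P_0$ of $(y,g)$. Norms and inner products of densities refer to $\mathsf P_0$, and $\E_0$ is its expectation. A finite-dimensional Gaussian integral gives
\begin{equation}\label{eq:kernel}
\mathcal K(X,X'):=\langle\Phi_X,\Phi_{X'}\rangle=\det(I-M_XM_{X'})^{-1}.
\end{equation}
By the Schur complements and \eqref{eq:params},
\begin{equation}\label{eq:l2}
\|\Phi_X\|_2^2=\frac1{\det(I+M_X)\det(I-M_X)}\le(\det\Sigma)^2\le\frac1\delta .
\end{equation}

The function $\Phi_X$ is even. Write $\Phi_X=\sum_{k\ge0}\Phi_{X,k}$, where $\Phi_{X,k}$ lies in the Wiener chaos of order $2k$ and $\Phi_{X,0}=1$. For $z\in[0,1]$, the Ornstein--Uhlenbeck operator with correlation $\sqrt z$ multiplies $\Phi_{X,k}$ by $z^k$ and replaces $M_X$ by $zM_X$. Therefore
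\begin{equation}\label{eq:gen}
\sum_{k\ge0}z^k\langle\Phi_{X,k},\Phi_{X',k}\rangle=\det(I-zM_XM_{X'})^{-1}=\det(I-H(z))^{-1},
\quad
H(z)=\begin{pmatrix}zQ&z\Delta\\\Delta'&zQ^*\end{pmatrix}.
\end{equation}
For the last equality, take Schur complements. Both determinants equal
\[
\det(I-zQ^*)\,\det\big(I-zQ-z\Delta(I-zQ^*)^{-1}\Delta'\big).
\]
For a good pair, the nuclear norms of the four blocks of $H=H(1)$ sum to at most $2\sqrt D\eta+2D\zeta\le h:=L^{-3}$.

Let $\Pi_k$ be the projection onto symmetric $k$-tensors. For matrices $R,R_1,\dots,R_k$ with $\|R\|_*<1$,
\begin{equation}\label{eq:sym}
\det(I-R)^{-1}=\sum_{k\ge0}\tr\big(\Pi_kR^{\otimes k}\big),
\qquad
\big|\tr\big(\Pi_k(R_1\otimes\dots\otimes R_k)\big)\big|\le\prod_j\|R_j\|_* .
\end{equation}
The identity holds because $\tr(\Pi_kR^{\otimes k})$ is the complete symmetric polynomial of degree $k$ in the eigenvalues of $R$.

Put $\tilde B=B-\E B$, $\bar\Phi=\E\Phi_X$ and $\Psi=\E[\tilde B\Phi_X]$, where the averages are over $(B,X)$. Bayes' rule gives
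\begin{equation}\label{eq:bayes}
\Var\big(\E[B\mid W]\big)=\E_0\big[\Psi^2/\bar\Phi\big].
\end{equation}

\subsection{Bounding the Denominator}

For a good pair and complex $|z|\le1/(2h)$, we have $\|H(z)\|_*\le1/2$. So the right side of \eqref{eq:gen} has modulus at most $2$ there. Cauchy's estimate gives $|\langle\Phi_{X,k},\Phi_{X',k}\rangle|\le2(2h)^k$. For any pair, these moduli sum to at most $1/\delta$ by \eqref{eq:l2}. With \eqref{eq:orth}, the chaos components of $\bar\Phi$ thus satisfy
\[
\|\bar\Phi_k\|_2^2\le2(2h)^k+b_k,\qquad b_k\ge0,\qquad \sum_kb_k\le\delta^2 .
\]

Let $k_0$ be the largest $k$ with $(2h)^k\ge\delta^2$. Gaussian hypercontractivity \cite[Theorem 5.10]{janson} states that $\|f\|_p\le(p-1)^{m/2}\|f\|_2$ for $p\ge2$ and $f$ in the chaos of order $m$. With $p=L$,
\[
\Big\|\sum_{1\le k\le k_0}\bar\Phi_k\Big\|_L\le\sum_{k\ge1}2L^k(2h)^{k/2}=2\sum_{k\ge1}(2/L)^{k/2}\le\frac1{16}.
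\]
This sum of components exceeds $1/4$ in modulus with probability at most $4^{-L}\le\delta$. The components with $k>k_0$ have total squared norm at most $5\delta^2$. Their sum exceeds $1/4$ in modulus with probability at most $80\delta^2\le\delta$. Hence $\mathsf P_0(\bar\Phi<1/2)\le2\delta$.

On the event $\bar\Phi<1/2$ we have $\Psi^2/\bar\Phi\le4\bar\Phi\le2$, because $|\tilde B|\le2$. So \eqref{eq:bayes} yields
\begin{equation}\label{eq:den}
\Var\big(\E[B\mid W]\big)\le2\|\Psi\|_2^2+4\delta .
\end{equation}

\subsection{Bounding the Numerator}

Let $(B',X')$ be an independent copy of $(B,X)$. Since $\E\tilde B=0$,
\begin{equation}\label{eq:num}
\|\Psi\|_2^2=\E\big[\tilde B\tilde B'(\mathcal K(X,X')-1)\big].
\end{equation}
Up to known constants, the entries of $H$ are inner products of rows of $U$ and $U'$. Apply the counts of the $L$ batches in $\mathcal S$ to both $X$ and $X'$. For a fixed pair, this gives independent unbiased estimates $\hat H_1,\dots,\hat H_L$ of $H$. Let $R_j=\hat H_j$ if $\|\hat H_j\|_*\le1/3$, and $R_j=0$ otherwise. Define
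\[
\Theta=\mathrm{Re}\sum_{k=1}^L\tr\big(\Pi_k(R_1\otimes\dots\otimes R_k)\big).
\]
By \eqref{eq:sym}, $|\Theta|\le1/2$.

Fix a good pair and average over the counts. By \eqref{eq:bern}, $R_j\ne\hat H_j$ with probability at most $4D^2\delta^{20}$. The variance bound gives $\E\|\hat H_j\|_*^2\le1$. So $\|\E R_j-H\|_*\le\delta$ by the Cauchy--Schwarz inequality. Independence of the $R_j$ and \eqref{eq:sym} now give
\[
\big|\E\Theta-(\mathcal K-1)\big|\le\delta\sum_{k\ge1}k\,3^{1-k}+3^{-L}\le4\delta .
\]
For other pairs, the left side is at most $1/\delta+2$. It follows from \eqref{eq:orth} and \eqref{eq:num} that
\[
\|\Psi\|_2^2\le\E[\tilde B\tilde B'\Theta]+17\delta .
\]

Given the counts, $\Theta$ depends only on the sampled columns of $X$ and $X'$. We may thus replace $\tilde B$ and $\tilde B'$ by their conditional means given their own sampled columns. These means are i.i.d.\ given the counts, and $|\Theta|\le1/2$. Therefore $\E[\tilde B\tilde B'\Theta]\le\frac12\Var(\E[B\mid\mathcal S])$. Substituting in \eqref{eq:den} gives, for each regular value of $T$,
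\begin{equation}\label{eq:leaf}
\Var\big(\E[B\mid W]\big)\le\Var\big(\E[B\mid\mathcal S]\big)+38\delta .
\end{equation}

\subsection{Removing the Conditioning}

Conditional variances of $B$ are at most one. Averaging \eqref{eq:leaf} and using \eqref{eq:regular},
\[
\mmse(B\mid W)\ge\mmse(B\mid W,T)\ge\mmse(B\mid T,\mathcal S)-(39+9L^9)\delta .
\]
Supplying $\hat T$ in place of $T$ to the optimal estimator raises its error by at most $4\Pr(\hat T\ne T)\le4\delta$. The pair $(\hat T,\mathcal S)$ is a function of at most $L^{10}$ batches. Finally, $(43+9L^9)\delta\le L^{10}\delta\le\varepsilon$. This proves the lemma.

\section{Proofs of Theorem~\ref{th:thin} and Corollary~\ref{co:fun}}\label{ap:thin}

Let $S_1,\dots,S_N$ be independent sets, independent of all else. The set $S_t$ contains each $i$ independently with probability $1-e^{-\kappa s_{it}}$. Their union has the law of $S$. For $0\le t\le N$, define
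\[
\mathcal G_t=\Big(\omega_0,\ W_1,\dots,W_t,\ S_{t+1},\dots,S_N,\ (\omega_i)_{i\in S_{t+1}\cup\dots\cup S_N}\Big).
\]
Fix $t\ge1$, and let $V$ be $\mathcal G_t$ with $W_t$ removed. Let $X$ have columns $x_i=\sqrt{s_{it}}\phi_{it}$. The fading and noise of round $t$ are independent of $(V,B,X)$. Lemma~\ref{le:one}, with tolerance $\varepsilon/N$, therefore applies conditionally on $V$ and gives
\[
\mmse(B\mid\mathcal G_t)\ge\mmse\big(B\mid V,S_t,(x_i)_{i\in S_t}\big)-\varepsilon/N\ge\mmse(B\mid\mathcal G_{t-1})-\varepsilon/N .
\]
The second inequality holds because $x_i$ is a function of $V$ and $\omega_i$. The output $\hat B$ is a function of $\mathcal G_N$, while $\mathcal G_0$ carries the same information about $B$ as $(\omega_0,S,(\omega_i)_{i\in S})$. Summing over $t$ proves the error bound. Also, $\E|S|\le\kappa\sum_i\bar s_i\le\kappa AN$.

For the corollary, let $B=\sum_IB_I$ be the Hoeffding decomposition over subsets $I$ of devices. Its terms are orthogonal, and the conditional mean of $B$ given the data in $S$ is $\sum_{I\subseteq S}B_I$. The thinned error is therefore $\sum_{I\ne\emptyset}\Pr(I\not\subseteq S)\,\E B_I^2$. Each probability in this sum is at least $e^{-\kappa AN/K}$.

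\section{Proof of Theorem~\ref{th:spatial}}\label{ap:spatial}

\subsection{Lower Bound}

Put $n=2+DN(1+\bar A)$, $\varepsilon=n^{-C_1}$ and $A=N\bar A/\varepsilon$, and define $\kappa$ by \eqref{eq:kappa}. Then $\kappa\le(C_2C_1D\log n)^{34}$ for an absolute constant $C_2$. Since $\Lambda\le n$, we have $\kappa\Lambda\le(C_2C_1)^{34}n^{69}$. We may thus fix an absolute $C_1\ge2$ such that $\varepsilon\le1/(8+8\kappa\Lambda)$.

Choose $P$ at random as follows. The coordinates of $u$ are independent signs, and their probabilities of being $+1$ are independent $\mathrm{Beta}(b/2,b/2)$ variables. The Bayes error for one coordinate of the mean from $m$ samples is
\[
r(m)=\frac{b}{(b+1)(b+m)} ,
\]
which is convex and decreasing in $m$.

By Markov's inequality, $\max_tA_t\le A$ with probability at least $1-\varepsilon$. On this event, apply Theorem~\ref{th:thin} conditionally on the trajectories. Averaged over all trajectories, $\E|S|\le\Lambda_\kappa$. Jensen's inequality with $b=\sqrt{\Lambda_\kappa}$ gives
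\begin{equation}\label{eq:lower}
\mathcal E^*(N)\ge\E\,r(|S|)-2\varepsilon\ge\big(1+\sqrt{\Lambda_\kappa}\big)^{-2}-2\varepsilon .
\end{equation}
Since $\Lambda_\kappa\le\kappa\Lambda$, the right side is at least $1/(4+4\kappa\Lambda)$.

\subsection{Upper Bound}

Fix $\gamma>0$, ignore devices with $\bar s_i=0$, and put $a_i=\min\{1,\gamma\bar s_i\}$ and $\Omega=\sum_ia_i$. Then $\E\Omega=\Lambda_\gamma$. In round $t$, a shared index $k_t$ is drawn uniformly from $\{1,\dots,d\}$. Each device sends $u_{i,k_t}$ in its first symbol, and $y_t$ denotes the first received symbol. The BS forms
\[
G_t=\sum_i\frac{a_i\sqrt{s_{it}}}{\bar s_i}\,g_{it},
\qquad
\tilde w_k=\frac d\Omega\sum_{t:\,k_t=k}\mathrm{Re}\big(\bar G_ty_t\big),
\]
and outputs $\tilde w$ clipped to $[-1,1]^d$. It outputs zero if $\Omega=0$.

Given the data and trajectories, $\tilde w_k$ has mean $\Omega^{-1}\sum_ia_iu_{i,k}$, and the rounds contribute independently. Given also $k_t$, the pair $(G_t,y_t)$ is circular Gaussian. Hence
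\[
\E|G_ty_t|^2\le2\,\E|G_t|^2\,\E|y_t|^2\le2(1+A_t)\,\E|G_t|^2 .
\]
Given the trajectories, the mean squared error per coordinate is thus at most $\Xi/\Omega^2$, where
\[
\Xi=\sum_ia_i^2+2d\sum_{i,t}(1+A_t)\frac{a_i^2s_{it}}{\bar s_i^2}.
\]
By the Mecke formula \cite{last}, $A_t$ may be replaced by $\bar A+s_{it}$ in computing $\E\Xi$. We have $a_i^2/\bar s_i\le\gamma a_i$ and $a_i^2\sum_ts_{it}^2/\bar s_i^2\le a_i\min\{1,\gamma\sup s\}$.

The weights $a_i$ lie in $[0,1]$. The Chernoff bound for Poisson sums therefore gives $\Pr(\Omega<(1-\theta)\Lambda_\gamma)\le e^{-\theta^2\Lambda_\gamma/2}$ for $0<\theta<1$. Altogether,
\begin{equation}\label{eq:upper}
\mathcal E^*(N)\le\frac{1+2d\big(\gamma(1+\bar A)+\min\{1,\gamma\sup s\}\big)}{(1-\theta)^2\Lambda_\gamma}+4e^{-\theta^2\Lambda_\gamma/2}.
\end{equation}
Take $\gamma=1$ and $\theta=1/2$, and use $\mathcal E^*(N)\le1$ when $\Lambda<1$. This proves the upper bound.

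\section{Proof of Theorem~\ref{th:brown}}\label{ap:brown}

Write $K_N=2\pi\lambda v^2N/\log N$.

We first show that $\Lambda_\kappa\le(1+o(1))K_N$ for the $\kappa=O((\log N)^{34})$ of Appendix~\ref{ap:spatial}. Spitzer's theorem \cite{spitzer} states that the unit neighborhood of a standard planar Brownian path of duration $\tau$ has expected area $(2\pi+o(1))\tau/\log\tau$ as $\tau\to\infty$. Embed $(\xi_t)$ in a Brownian path and take $\rho=\exp(\sqrt{\log N})$. By scaling, the set of $z$ with $\min_t|z+\xi_t|\le\rho$ has expected area at most $(2\pi+o(1))v^2N/\log N$. The remaining points contribute to $\Lambda_\kappa$ at most
\[
\lambda\kappa N\int_{|z|>\rho}s(z)\,dz=O\big(\kappa N\rho^{2-\alpha}\big)=o(K_N).
\]
This proves the claim. Since $\varepsilon\le N^{-2}$, \eqref{eq:lower} gives $\mathcal E^*(N)\ge(1-o(1))/K_N$.

Next, fix $\gamma>0$ and put $p=\min\{1,\gamma s\}$ and $\bar p=\int p>0$. For a walk started at $z$, mark each round $t\le N$ independently with probability $p(z+\xi_t)$. Let
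\[
R=\int\Pr(\text{the walk from }z\text{ has a mark})\,dz .
\]
A union bound gives $\lambda R\le\Lambda_\gamma$. The expected number of marks, integrated over $z$, is $N\bar p$. The density of a $j$-step displacement is at most $1/(2\pi v^2j)$. The Markov property at the first mark then yields
\[
N\bar p\le R\Big(1+\sum_{j=1}^N\frac{\bar p}{2\pi v^2j}\Big).
\]
Hence $\Lambda_\gamma\ge(1-o(1))K_N$. Substitute this in \eqref{eq:upper}, let $N\to\infty$, and then let $\gamma,\theta\to0$. Since $s$ is bounded, we obtain $\limsup_NK_N\mathcal E^*(N)\le1$. This completes the proof.

\end{document}
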